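\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\PAV}{PAV}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\avg}{avg}

\title{Reverse Sequential PAV on Restricted Domains:\\ Tight Proportionality and Approximation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Reverse Sequential Proportional Approval Voting was recently shown to have proportionality degree zero and no constant approximation ratio for the PAV score. We study how far domain restrictions can repair this. The answer is expressed by the \emph{claw number} $\sigma$ of a profile, the size of its largest subprofile of a certain star shape. With ballots of size at most $b$, the rule approximates both Extended Justified Representation and the optimal PAV score within the factor $1-(1-\frac1\sigma)(1-\frac1b)$, and this is tight for all $\sigma,b\ge2$. On every domain that is closed under removing and copying voters and candidates and under adding single-candidate ballots, the two best factors are exactly $1/\sigma$ and the proportionality degree is within one of $\ell/\sigma$, where $\sigma$ is the supremum of the claw numbers in the domain. On the candidate interval and voter interval domains the degree is exactly $\ell/2-1$ for even $\ell$ and $(\ell-1)^2/(2\ell)$ for odd $\ell$. In the Euclidean plane it is zero, even if all voters use the same approval radius.
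\end{abstract}

\section{Introduction}

In 1895 Thiele described three ways to choose $k$ out of $m$ candidates from approval ballots \cite{thiele,janson}. All three rest on a score to which a voter with $h$ approved winners adds $1+\frac12+\dots+\frac1h$. \emph{Proportional Approval Voting} (PAV) maximizes the score exactly. \emph{Sequential PAV} (SeqPAV) adds candidates greedily, and \emph{Reverse Sequential PAV} (RevSeqPAV) discards them greedily. PAV satisfies Extended Justified Representation (EJR) \cite{jr} and has proportionality degree $\ell-1$ \cite{complexity,degree}, but it is NP-hard to compute \cite{book}. RevSeqPAV is efficient, and the LiquidFeedback platform uses it to order proposals \cite{liquid}.

Its worst case, however, is poor. Aziz \cite{aziz} showed that it can violate Justified Representation. Papasotiropoulos \cite{source}, in the work closest to ours, proved that its proportionality degree and its approximation ratio for the PAV score are both zero. That paper also gives guarantees in terms of the number of deletions $r=m-k$ and the maximum ballot size $b$: EJR for $r\le2$, $\frac1r$-EJR in general, and score ratios of $\frac{k}{m-1}$ and $\frac1b$. None of these says much when a small committee is chosen from many candidates with long ballots. The paper closes by asking which other restrictions give a positive proportionality degree, whether short ballots help proportionality, and on which domains the two greedy rules agree or are optimal.

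Restricted approval domains have been studied extensively for other purposes. The candidate interval and voter interval domains are due to Elkind and Lackner \cite{elkind}, and both lie in the linearly consistent domain of Pierczy\'nski and Skowron \cite{lc}. PAV can be computed in polynomial time on all three \cite{peters,interval}. The recognition of individual elections on which sequential Thiele rules are exact is considered in \cite{wellcovered}. Outside voting, reverse greedy algorithms have been analyzed for metric clustering \cite{kmedian,kcenter} and in terms of the curvature of the objective \cite{karaca}. We know of no earlier constant-factor guarantee for RevSeqPAV on the interval domains.

\subsection{Contributions}

We show that the failures found in \cite{source} can be traced to a single pattern. In a \emph{$t$-claw}, $t$ supporters of a candidate $c$ are split among $t$ rivals of $c$. Each of these voters approves her own rival and no other, and each rival has a supporter who does not approve $c$. The \emph{claw number} $\sigma$ of an election is the size of its largest claw.

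On the proportionality side, we prove that RevSeqPAV satisfies $\alpha(\sigma,b)$-EJR and gives every $\ell$-cohesive group average satisfaction at least $\varphi_\sigma(\ell)$, where
\[
\alpha(t,b)=1-\Bigl(1-\frac1t\Bigr)\Bigl(1-\frac1b\Bigr)=\frac{t+b-1}{tb},
\qquad
\varphi_t(\ell)=2p-\frac{t\,p(p+1)}{\ell}\quad\text{with } p=\Bigl\lfloor\frac{\ell}{t}\Bigr\rfloor .
\]
Here $\alpha(t,b)\ge\max\{\frac1t,\frac1b\}$ and $\varphi_t(\ell)\ge\frac{\ell}{t}-1$. Neither bound depends on the number of candidates or deletions. We construct elections showing that $\alpha(t,b)$ is best possible for all $t,b\ge2$, and that $\varphi_t(\ell)$ is the exact proportionality degree on elections of claw number at most $t$, for all $t\ge2$ and all $\ell$.

On the optimization side, the same number $\alpha(t,b)$ is the exact approximation ratio on elections of claw number at most $t$ and ballot size at most $b$, for every committee size. The ratio $\frac1b$ of \cite{source} is its limit as $t\to\infty$.

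Our lower bounds need nothing beyond a claw. Call a domain \emph{rich} if it is closed under removing and copying voters and candidates and under adding single-candidate ballots. On \emph{every} rich domain, the best EJR factor and the approximation ratio both equal $1/\sigma$, and the proportionality degree lies between $\ell/\sigma-1$ and $\ell/\sigma$. This settles two of the questions of \cite{source} for rich domains. The degree is positive at some level if and only if the domain excludes some claw, and it is then linear in $\ell$. The two greedy rules always reach the same score if and only if the domain excludes the $2$-claw, and both are then optimal. Table~\ref{tab} lists the consequences for specific domains.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Domain & $\sigma$ & Best EJR factor & Proportionality degree & Score ratio\\
\midrule
Laminar ballots & $1$ & $1$ & in $[\ell-1,\ell]$ & $1$\\
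Candidate interval; linearly consistent & $2$ & $1/2$ & $\varphi_2(\ell)$ & $1/2$\\
Voter interval; line & $2$ & $1/2$ & $\varphi_2(\ell)$ & in $[\frac12,\frac34]$\\
Trees with $\lambda$ leaves & $\lambda$ & $1/\lambda$ & in $[\frac\ell\lambda-1,\frac\ell\lambda]$ & $1/\lambda$\\
$\kappa$ axes & $2\kappa$ & $1/(2\kappa)$ & in $[\frac\ell{2\kappa}-1,\frac\ell{2\kappa}]$ & $1/(2\kappa)$\\
Plane & $\infty$ & none & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Worst-case performance of RevSeqPAV on the domains of Definition~\ref{def:domains}.}
\label{tab}
\end{table}

The positive results for RevSeqPAV all follow from one inequality, Theorem~\ref{thm:compare}. Its proof combines a summation by parts, as in the analysis of the greedy algorithm on independence systems \cite{korte}, with a pruning step in the spirit of reverse deletion in primal--dual algorithms \cite{gw}. The passage from marginal gains to proportionality is the standard one for PAV \cite{jr,complexity}. The star elections used in several of our lower bounds have the shape of the constructions in \cite{source}, with their parameters chosen independently.

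\section{Preliminaries}

We follow the notation of \cite{source}. An \emph{election} $E=(N,C,A,k)$ consists of $n$ voters, $m$ candidates, a profile of ballots $A_i\subseteq C$ that are not all empty, and a committee size $1\le k<m$. We write $r=m-k$, $b=\max_i|A_i|$, and $N(c)=\{i:c\in A_i\}$. Candidate $c$ \emph{dominates} $x$ if $N(x)\subsetneq N(c)$. For $S\subseteq C$ let $\sat_i(S)=|A_i\cap S|$, and let $\avg_V(S)$ be its average over a group $V$. With $H(h)=\sum_{j=1}^h\frac1j$, the \emph{PAV score} is $\PAV(S)=\sum_iH(\sat_i(S))$, and $\OPT_k$ is its maximum over sets of size $k$. The \emph{marginal loss} of $c\in S$ is
\[
\Delta_S(c)=\PAV(S)-\PAV(S\setminus\{c\})=\sum_{i\in N(c)}\frac1{\sat_i(S)}.
\]

\begin{definition}
RevSeqPAV starts from $C_m=C$. For $s=m,\dots,1$ it picks a candidate $c_s\in C_s$ of least marginal loss in $C_s$ and puts $C_{s-1}=C_s\setminus\{c_s\}$. Its outcome is $W=C_k$. We write $\delta_s=\delta(c_s)=\Delta_{C_s}(c_s)$, $\delta_{m+1}=0$, and $q=\delta_{k+1}$. SeqPAV starts from the empty set and, $k$ times, adds a candidate that increases the PAV score most.
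\end{definition}

The deletions after $C_k$ serve only the analysis. All our results, including the examples, hold however ties are broken. We use four elementary facts.
\begin{itemize}
\item[(F1)] Marginal losses do not decrease as $S$ shrinks. Hence $\delta_{s+1}\le\Delta_{C_{s+1}}(c_s)\le\delta_s$ for $s<m$.
\item[(F2)] Each voter contributes at most $1$ to $\sum_{c\in S}\Delta_S(c)$. Hence $q\le n/(k+1)$.
\item[(F3)] Each supporter of $c$ contributes at least $1/b$ to its marginal loss. Hence $|N(c)|\le b\,\delta(c)$.
\item[(F4)] If $c$ dominates $x$, then $x$ has the strictly smaller loss while both remain. Hence $x$ is deleted before $c$.
\end{itemize}

A \emph{domain} is a nonempty class of profiles that is closed under renaming. An election belongs to it if its profile does, whatever the committee size.

\begin{definition}
A group $V\subseteq N$ is \emph{$\ell$-cohesive} if $|V|\ge\ell n/k$ and its members have at least $\ell$ commonly approved candidates. For $\alpha\in(0,1]$, a committee satisfies \emph{$\alpha$-EJR} if, for every integer $\ell\ge1$, every group of at least $\ell n/(\alpha k)$ voters with $\ell$ commonly approved candidates has a member who approves at least $\ell$ winners. EJR is the case $\alpha=1$. The \emph{proportionality degree} of RevSeqPAV on a domain at level $\ell$ is the infimum of $\avg_V(W)$ over its elections and their $\ell$-cohesive groups. The \emph{approximation ratio} on the domain is the infimum of $\PAV(W)/\OPT_k$.
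\end{definition}

\begin{definition}
For $t\ge2$, a \emph{$t$-claw} consists of distinct candidates $c,x_1,\dots,x_t$ and voters $v_1,\dots,v_t\in N(c)$ such that
\begin{itemize}
\item $v_i$ approves $x_j$ if and only if $i=j$, and
\item $N(x_j)\not\subseteq N(c)$ for every $j$.
\end{itemize}
We call $c$ its \emph{center}. The \emph{claw number} $\sigma(E)$ is the largest $t$ for which $E$ has a $t$-claw, and it is $1$ if there is none. For a domain $\mathcal D$ we put $\sigma(\mathcal D)=\sup_{E\in\mathcal D}\sigma(E)$, and we read $1/\infty$ as $0$.
\end{definition}

The ballots of $v_1,\dots,v_t$ all contain the center and are pairwise incomparable under inclusion. This often suffices to bound the claw number.

\begin{example}\label{ex}
The introductory example of \cite{source} is built on a $2$-claw. For $j=1,2$, it has three ballots $\{c,x_j\}$ and two ballots $\{x_j\}$. Candidate $c$ has the most supporters and also the least marginal loss, so SeqPAV selects it first and RevSeqPAV deletes it first. For $k=1$, RevSeqPAV reaches score $5$ and the optimum is $6$. For $k=2$, SeqPAV reaches $19/2$ and RevSeqPAV reaches the optimum $10$.
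\end{example}

\begin{definition}
A domain is \emph{rich} if it is closed under the following operations: removing a voter or a candidate; adding a copy of a voter (same ballot) or of a candidate (same supporters); and adding a voter who approves exactly one candidate, either an existing one or a new one that nobody else approves.
\end{definition}

\begin{definition}\label{def:domains}
We consider the following domains.
\begin{itemize}
\item \emph{Laminar ballots:} any two ballots are disjoint or nested.
\item \emph{Candidate interval} (CI): the candidates can be ordered so that every ballot is an interval. \emph{Voter interval} (VI): the voters can be ordered so that every set $N(c)$ is an interval.
\item \emph{Linearly consistent} (LC): the voters and the candidates can be ordered so that, whenever $i<j$, $x<y$, $y\in A_i$ and $x\in A_j$, also $x\in A_i$. Every CI profile and every VI profile is LC \cite{lc}.
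\item \emph{Trees with $\lambda\ge2$ leaves:} the candidates occupy distinct points (vertices or interior points of edges) of a tree with at most $\lambda$ leaves, and every ballot contains all candidates on the path between any two of its members.
\item \emph{$\kappa$ axes:} the voters can be split into $\kappa$ groups, each of which is CI for its own order of the candidates.
\item \emph{Line} and \emph{plane:} voters and candidates are points of $\mathbb R$ or $\mathbb R^2$, not necessarily distinct, and every voter approves exactly the candidates within a Euclidean distance that is common to all voters. Profiles on the line are both CI and VI.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:domains}
Laminar ballots, trees with $\lambda$ leaves, and $\kappa$ axes are rich domains with claw numbers $1$, $\lambda$, and $2\kappa$. In particular CI is rich. The LC, CI, VI and line domains have claw number $2$.
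\end{proposition}

\begin{proof}
For richness, only the addition of candidates needs comment. Place a copy directly next to its original. On a tree, put it inside an edge, with no candidate or branching point between the two. Place a new candidate at the end of each axis, or on a prolongation of a leaf edge.

The voters of a claw have intersecting and incomparable ballots, so laminar ballots admit no claw. On a tree, $x_j$ is not on the path from $c$ to $x_i$ for $i\ne j$, because $v_i$ does not approve it. Prolonging these paths therefore leads to $t$ distinct leaves, and $t\le\lambda$. For the same reason at most two of the voters $v_i$ can share an axis, so $t\le2\kappa$ with $\kappa$ axes.

Suppose that an LC profile has a $3$-claw, numbered so that $v_1<v_2<v_3$. We have $c<x_2$, as otherwise the condition for $v_1<v_2$ makes $v_1$ approve $x_2$. We have $x_2<x_3$, as otherwise the condition for $v_2<v_3$ makes $v_2$ approve $x_3$. Take $u\in N(x_2)\setminus N(c)$. If $u<v_3$, the condition for $c<x_2$ makes $u$ approve $c$. If $v_3<u$, the condition for $x_2<x_3$ makes $v_3$ approve $x_2$. Both are impossible.

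All bounds larger than $1$ are attained by the profile with ballots $\{c,x_j\}$ and $\{x_j\}$ for $j\le t$.
\end{proof}

Most of our lower bounds use the following family. A \emph{star election with $t$ arms} has pairwise disjoint candidate sets $T,X_1,\dots,X_t,Y$, where $|X_j|=L$, and the following voters.
\begin{center}
\begin{tabular}{c|c|c}
Voter type & Number of voters & Approved candidates\\
\hline
$V_j$, for $1\le j\le t$ & $w$ & $T\cup X_j$\\
$U_x$, for $x\in X_1\cup\dots\cup X_t$ & $u$ & $\{x\}$\\
$Z_y$, for $y\in Y$ & $Q$ & $\{y\}$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:star}
A star election with $t$ arms has claw number at most $t$. It belongs to every rich domain $\mathcal D$ with $\sigma(\mathcal D)\ge t$, and it belongs to the plane domain.
\end{lemma}

\begin{proof}
There are only $t$ distinct ballots with more than one candidate, which gives the first claim.

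If $2\le t\le\sigma(\mathcal D)$, take a profile of $\mathcal D$ with a $t$-claw and remove everything except $c,x_1,\dots,x_t$ and $v_1,\dots,v_t$. Copying produces $T$, the blocks $X_j$ and the groups $V_j$. The remaining voters approve one candidate each and can be added. For $t=1$, start from one voter who approves one candidate.

In the plane we use radius $1$. Put $T$ at the origin and the groups $V_j$ at distinct unit vectors $z_j$. For the candidates $x\in X_j$ choose distinct unit vectors $z_x$ close to $z_j$. Put $x$ at $z_j+z_x$ and $U_x$ at $z_j+2z_x$. Every required approval is then at distance exactly $1$. For $x'\ne x$ in the same block, the distance from $U_x$ to $x'$ is $\|2z_x-z_{x'}\|>1$. Every other distance between a voter and a candidate is close to $3$, to $\|2z_i-z_j\|$ or to $\|3z_j-2z_i\|$ with $i\ne j$, and these numbers exceed $1$. Finally, put each $y\in Y$ together with $Z_y$ far from everything else.
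\end{proof}

\section{Proportionality Guarantees and Their Limits}

When a candidate is deleted, its supporters fall back on the candidates that remain. If claws are small, a few of these suffice to reach every supporter who can still be reached.

\begin{lemma}\label{lem:cover}
Let $c\in C$, and let $X\subseteq C$ contain no candidate dominated by $c$. There is a set $X'\subseteq X$ with $|X'|\le\sigma(E)$ such that every supporter of $c$ who approves a member of $X$ approves a member of $X'$.
\end{lemma}

\begin{proof}
Take an inclusion-minimal set $X'=\{x_1,\dots,x_t\}$ with the covering property, and assume $t\ge2$. By minimality, for each $j$ some $v_j\in N(c)$ approves $x_j$ and no other member of $X'$. Since $t\ge2$, we have $N(x_j)\ne N(c)$, and in particular $x_j\neq c$. As $c$ does not dominate $x_j$, it follows that $N(x_j)\not\subseteq N(c)$. We have found a $t$-claw, so $t\le\sigma(E)$.
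\end{proof}

These replacements may later be deleted themselves. Applying the lemma to them again would multiply their number each time. We avoid this by choosing the replacements backwards in time, which gives our main inequality.

\begin{theorem}\label{thm:compare}
Let $O\subseteq C$ be a set of any size, and let $t\ge1$ be an integer such that $\sigma(E)\le t$ or $|C\setminus O|\le t$. The outcome $W$ of RevSeqPAV satisfies
\[
\PAV(O)-\PAV(W)\ \le\ (|O|-k)\,q+(t-1)\sum_{c\in O\setminus W}\bigl(q-\delta(c)\bigr).
\]
\end{theorem}

\begin{proof}
Call $B$ a \emph{substitute at stage $s$} if $O\cap C_s\subseteq B\subseteq C_s$ and
\[
\sat_i(B)\ge\min\{\sat_i(O),\sat_i(C_s)\}\qquad\text{for all }i\in N.
\]
The set $B_0=\emptyset$ is a substitute at stage $0$. If $B_{s-1}$ is a substitute at stage $s-1$, then $B_{s-1}\cup\{c_s\}$ is one at stage $s$. Indeed, for a supporter of $c_s$ the left side grows by one and the right side by at most one, and for other voters nothing changes. For $s=1,\dots,m$ we can therefore choose an inclusion-minimal substitute $B_s$ at stage $s$ with
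\begin{equation}\label{eq:nested}
B_s\subseteq B_{s-1}\cup\{c_s\}.
\end{equation}

\emph{Step 1: substitutes are small.} We claim that
\begin{equation}\label{eq:size}
|B_s|\le|O|+(t-1)\,|O\setminus C_s|.
\end{equation}
Start with $X=B_s\setminus O$ and $B'=O\cap C_s$, and process the candidates $c\in O\setminus C_s$ one at a time. For each of them, move at most $t$ candidates from $X$ to $B'$, so that every supporter of $c$ who approves a member of the current $X$ approves a moved candidate. If $\sigma(E)\le t$, this is possible by Lemma~\ref{lem:cover}, because by (F4) $c$ dominates no member of $C_s$. If $|C\setminus O|\le t$, move all of $X$.

Consider a voter $i$ at the end. If she approves no member of the final $X$, then $\sat_i(B')=\sat_i(B_s)$. Otherwise she approved a member of $X$ throughout. She then gained at least one moved candidate for each $c\in O\setminus C_s$ that she approves, so $\sat_i(B')\ge\sat_i(O)$. Thus $B'\subseteq B_s$ is a substitute at stage $s$, and minimality gives $B'=B_s$. Since $|B'|\le|O\cap C_s|+t\,|O\setminus C_s|$, this proves \eqref{eq:size}.

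We now measure how much the marginal losses of the substitutes grow during the run. With the convention $\Delta_{C_{m+1}}(y)=0$, let
\[
\Gamma=\sum_{s=1}^m\ \sum_{y\in B_s}\bigl(\Delta_{C_s}(y)-\Delta_{C_{s+1}}(y)\bigr).
\]

\emph{Step 2: counting $\Gamma$ by voters.} Each voter contributes a nonnegative amount to each term. Fix a voter $i$ with $a=\sat_i(O)\ge1$, and let $\beta=|A_i|\ge a$. At stage $m$ she contributes $\sat_i(B_m)/\beta\ge a/\beta$. For each $h\in\{1,\dots,\beta-1\}$ there is exactly one stage $s<m$ with $\sat_i(C_{s+1})=h+1$ and $\sat_i(C_s)=h$. At that stage she contributes $\sat_i(B_s)(\frac1h-\frac1{h+1})$, and $\sat_i(B_s)\ge\min\{a,h\}$. Her total is therefore at least
\[
\frac a\beta+\sum_{h=1}^{\beta-1}\min\{a,h\}\Bigl(\frac1h-\frac1{h+1}\Bigr)
=\sum_{j=1}^a\Biggl[\frac1\beta+\sum_{h=j}^{\beta-1}\Bigl(\frac1h-\frac1{h+1}\Bigr)\Biggr]=H(a).
\]
Hence $\Gamma\ge\PAV(O)$.

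\emph{Step 3: counting $\Gamma$ by candidates.} Fix $y=c_j$. It lies in no $B_s$ with $s<j$. By \eqref{eq:nested}, if $y\in B_s$ and $s>j$, then $y\in B_{s-1}$. So the stages with $y\in B_s$, if there are any, form an interval $\{j,\dots,j'\}$. The terms of $y$ telescope to
\[
\Delta_{C_j}(y)-\Delta_{C_{j'+1}}(y)\ \le\ \delta_j-\delta_{j'+1}=\sum_{s=j}^{j'}(\delta_s-\delta_{s+1}).
\]
The inequality holds because $\Delta_{C_j}(y)=\delta_j$ and $\delta_{j'+1}$ is the least marginal loss in $C_{j'+1}$; for $j'=m$ both subtracted terms are zero. Summing over $y$ and using Step~2, we get
\begin{equation}\label{eq:key}
\PAV(O)\le\sum_{s=1}^m|B_s|\,(\delta_s-\delta_{s+1}).
\end{equation}

\emph{Step 4: conclusion.} The differences in \eqref{eq:key} are nonnegative by (F1). For $s\le k$ we use $|B_s|\le s$, so these terms add up to at most
\[
\sum_{s=1}^k s(\delta_s-\delta_{s+1})=\sum_{s=1}^k\delta_s-kq=\PAV(W)-kq.
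\]
For $s>k$ we use \eqref{eq:size}. The summand $|O|$ gives $|O|\,q$. A candidate $c_j\in O$ is counted in $|O\setminus C_s|$ exactly when $s<j$. It therefore gives $(t-1)(q-\delta_j)$ if $j>k$, and nothing otherwise. Adding the parts proves the theorem.
\end{proof}

The proportionality guarantees follow by comparing $W$ with $W\cup\{c\}$.

\begin{theorem}\label{thm:prop}
Let $t\ge1$ be an integer such that $\sigma(E)\le t$ or $r\le t+1$. Then the outcome $W$ of RevSeqPAV satisfies $\alpha(t,b)$-EJR, and every $\ell$-cohesive group $V$ has $\avg_V(W)\ge\varphi_t(\ell)\ge\frac\ell t-1$.
\end{theorem}

\begin{proof}
For $c\notin W$ let
\[
\gamma(c)=\PAV(W\cup\{c\})-\PAV(W)=\sum_{i\in N(c)}\frac1{\sat_i(W)+1}.
\]
The set $O=W\cup\{c\}$ has $|C\setminus O|=r-1$, so Theorem~\ref{thm:compare} applies and gives $\gamma(c)\le tq-(t-1)\delta(c)$. By (F3), $\delta(c)\ge|N(c)|/b\ge\gamma(c)/b$. Rearranging and using (F2), we obtain
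\begin{equation}\label{eq:gain}
\alpha(t,b)\,\gamma(c)\le q<\frac nk.
\end{equation}
Suppose that a group $V$ has $\ell$ common candidates and all its members approve fewer than $\ell$ winners. Then some common candidate $c$ is not in $W$, and $\gamma(c)\ge|V|/\ell$. By \eqref{eq:gain}, $|V|<\ell n/(\alpha(t,b)k)$. This is $\alpha(t,b)$-EJR.

Now let $V$ be $\ell$-cohesive and $p=\lfloor\ell/t\rfloor$. Since $t(p+1)>\ell$, we have $\varphi_t(\ell)\le p\le\ell$. So we may assume that some common candidate $c$ is not in $W$. From \eqref{eq:gain} and $\alpha(t,b)\ge1/t$, the average of $1/(\sat_i(W)+1)$ over $V$ is at most $t/\ell$. Every integer $h\ge0$ satisfies $(h-p)(h-p+1)\ge0$, which is equivalent to
\[
h\ge2p-\frac{p(p+1)}{h+1}.
\]
Averaging over $h=\sat_i(W)$ for $i\in V$ gives $\avg_V(W)\ge\varphi_t(\ell)$. Finally, with $z=\ell/t$ we have $\varphi_t(\ell)-(z-1)=(z-p)(p+1-z)/z\ge0$.
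\end{proof}

The hypothesis on $r$ shows how this relates to \cite{source}. For $t=1$ it recovers EJR for $r\le2$. For $r\ge2$ it gives $\frac1{r-1}$-EJR in place of $\frac1r$-EJR, although it does not subsume the finer bound of that paper that also involves $k$.

We now turn to lower bounds, starting with the EJR factor.

\begin{theorem}\label{thm:ejrtight}
Let $t,b\ge2$ and $\alpha(t,b)<\alpha\le1$. There is a star election with $t$ arms and maximum ballot size $b$ in which RevSeqPAV violates $\alpha$-EJR, already for $\ell=1$.
\end{theorem}

\begin{proof}
For a positive integer $M$, take the star election with
\[
T=\{c\},\quad L=b-1,\quad w=bM,\quad u=(t-1)M+1,\quad Q=(t+b-1)M+2,\quad |Y|=k.
\]
Initially $c$ has loss $tM$, every member of a block has loss $tM+1$, and every member of $Y$ has loss $Q$. So $c$ is deleted first. A member of a block has only $w+u=Q-1$ supporters, so all blocks are deleted before any member of $Y$. Thus $W=Y$.

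The $tbM$ supporters of $c$ approve no winner. As $Q/(tbM)\to\alpha(t,b)$, we can fix $M$ with $Q<\alpha\,tbM$. Then $n/k\to Q$ as $k\to\infty$, so $tbM\ge n/(\alpha k)$ for large $k$.
\end{proof}

Our next construction attains the exact value $\varphi_t(\ell)$. It also removes the need for a separate group $U_x$ for each candidate, which the VI domain does not allow when the blocks are large. Each block is instead protected by voters who approve so many winners that their support hardly grows as the block shrinks.

\begin{theorem}\label{thm:degree}
For all $t\ge2$ and $\ell\ge1$, the proportionality degree of RevSeqPAV on elections of claw number at most $t$ is exactly $\varphi_t(\ell)$. On each of the LC, CI, VI and line domains, the degree is
\[
\varphi_2(\ell)=\begin{cases}\ell/2-1&\text{if $\ell$ is even},\\(\ell-1)^2/(2\ell)&\text{if $\ell$ is odd},\end{cases}
\]
and the rule satisfies $\alpha$-EJR if and only if $\alpha\le\frac12$.
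\end{theorem}

\begin{proof}
The guarantees follow from Theorem~\ref{thm:prop} and Proposition~\ref{prop:domains}. For the examples we may assume $\ell\ge t$. Indeed, for $\ell<t$ we have $\varphi_t(\ell)=\varphi_t(t)=0$, and a $t$-cohesive group is $\ell$-cohesive.

Let $p=\lfloor\ell/t\rfloor\ge1$, and write $\ell=e_1+\dots+e_t$ with $e_j\in\{p,p+1\}$. Fix a rational $\varepsilon\in(0,1)$, put $\eta=\varepsilon/(3\ell)$, and let $K$ be a large integer. The candidates form a set $T$ of size $\ell$ and sets $X_j,Y_j$ of size $K$ for $j=1,\dots,t$, all pairwise disjoint. Fix $y^*\in Y_1$ and let $k=tK+\ell-t$. The numbers in the following table are rational. Multiplying them by a common denominator changes neither the run of the rule nor cohesiveness.
\begin{center}
\begin{tabular}{c|c|c}
Voter type & Number of voters & Approved candidates\\
\hline
$V_0$ & $\varepsilon(e_1+1)$ & $T\cup X_1\cup\{y^*\}$\\
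$V_1$ & $(1-\varepsilon)e_1$ & $T\cup X_1$\\
$V_j$, for $2\le j\le t$ & $e_j$ & $T\cup X_j$\\
$U_j$, for $1\le j\le t$ & $\eta K$ & $X_j\cup Y_j$\\
$Z_j$, for $1\le j\le t$ & $(1+\eta)K$ & $Y_j$
\end{tabular}
\end{center}
The ballots that contain a member of $T$ form $t$ chains under inclusion. Those that contain any other given candidate form at most two chains. Hence the claw number is at most $t$. The group $V=V_0\cup\dots\cup V_t$ has size $\ell+\varepsilon$ and commonly approves $T$. As $K\to\infty$ we have $n/k\to1+2\eta<1+\varepsilon/\ell$, so $V$ is $\ell$-cohesive for large $K$.

As long as only members of $T$ have been deleted, a member of $T$ has loss at most $(\ell+\varepsilon)/K$. A member of $X_j$ has loss at least $\eta/2$, and a member of $Y_j$ has loss at least $1+\eta$. For large $K$, the rule therefore deletes all of $T$ first.

Next suppose that $T$ is gone, all sets $Y_j$ are intact, and $X_j$ has $s\ge1$ members left. The group $U_j$ contributes less than $\eta$ to the loss of each of them. The group $V$ contributes
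\[
\frac{e_j}{s}\quad\text{if }j\ge2,\qquad\qquad(1-\varepsilon)\frac{e_1}{s}+\varepsilon\,\frac{e_1+1}{s+1}\quad\text{if }j=1.
\]
This is at most $1$ if $s\ge e_j$, and at least $1+1/e_j>1+\eta$ if $s<e_j$. So the candidates with loss below $1+\eta$ are exactly those in blocks with $s\ge e_j$. The rule deletes such candidates until each $X_j$ has $e_j-1$ members. At that point exactly $k$ candidates remain.

The voters in $V_j$ have satisfaction $e_j-1$ for $j\ge1$, and those in $V_0$ have satisfaction $e_1$. Since $e(e-1)=2pe-p(p+1)$ for $e\in\{p,p+1\}$,
\[
\avg_V(W)=\frac{\sum_je_j(e_j-1)+2\varepsilon e_1}{\ell+\varepsilon}
=\frac{2p\ell-tp(p+1)+2\varepsilon e_1}{\ell+\varepsilon}.
\]
This tends to $\varphi_t(\ell)$ as $\varepsilon\to0$.

For $t=2$ the election lies on the line. Put $Y_1\setminus\{y^*\}$, $y^*$, $X_1$, $T$, $X_2$, $Y_2$ at $0,2,3,5,8,11$. Let $Z_1,U_1,V_0,V_1,V_2,U_2,Z_2$ approve the closed intervals of length $3$ with left ends $-1,0,2,3,5,8,11$. The election is thus also CI, VI and LC. Finally, for $\ell=t=2$ the group $V_1\cup V_2$ has size $2-\varepsilon$, has a common candidate and approves no winner, while $n/k\le1+\varepsilon/2$. Given $\alpha>\frac12$, this violates $\alpha$-EJR for small $\varepsilon$.
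\end{proof}

So far the claw number describes the worst case over all elections with a given claw number. The next theorem shows that it also describes each rich domain separately. No further structure of such a domain can help the rule.

\begin{theorem}\label{thm:rich}
Let $\mathcal D$ be a rich domain or the plane domain, and let $\sigma=\sigma(\mathcal D)$, which is $\infty$ for the plane. On $\mathcal D$, RevSeqPAV satisfies $\alpha$-EJR if and only if $\alpha\le1/\sigma$. Its proportionality degree at level $\ell$ is at least $\ell/\sigma-1$ and at most $\lfloor\ell/\sigma\rfloor$. In particular, the degree is zero at every level if and only if $\sigma=\infty$.
\end{theorem}

\begin{proof}
The guarantees are Theorem~\ref{thm:prop}. By Lemma~\ref{lem:star}, $\mathcal D$ contains all star elections with $t$ arms for every integer $t\le\sigma$. The plane contains them, and hence contains $t$-claws, for every $t\ge2$. Since $\alpha(t,b)\to1/t$ as $b\to\infty$, Theorem~\ref{thm:ejrtight} rules out every $\alpha>1/\sigma$.

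It remains to find, for given $t\ge1$ and $\ell$, a star election with $t$ arms and an $\ell$-cohesive group of average satisfaction $p=\lfloor\ell/t\rfloor$. Take
\[
|T|=\ell,\quad w=L,\quad u=t,\quad Q=t+\Bigl\lfloor\frac L{p+1}\Bigr\rfloor+1,\quad |Y|=k-tp.
\]
Because $t(p+1)>\ell$, we can fix $L>p$ with $tL>\ell Q$. As $n/k\to Q$ for $k\to\infty$, the $tL$ voters of $V_1\cup\dots\cup V_t$ are $\ell$-cohesive for large $k$.

While the blocks are intact, a member of $T$ has loss at most $tL/(L+1)<t$, and every other candidate has loss above $t$. So $T$ is deleted first. After that, a member of a block with $s$ remaining candidates has loss $t+L/s$, which is less than $Q$ for $s\ge p+1$. The rule therefore deletes from a largest block until every block has $p$ members. Then $k$ candidates remain, and each voter of the group approves exactly $p$ of them.
\end{proof}

\section{Approximation Guarantees and Their Limits}

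We now apply Theorem~\ref{thm:compare} to an optimal committee. The two auxiliary estimates in the proof also appear in the proof of the $\frac1b$ bound in \cite{source}.

\begin{theorem}\label{thm:score}
For all positive integers $t,b,k$, the approximation ratio of RevSeqPAV on elections with claw number at most $t$, ballot size at most $b$ and committee size $k$ is exactly $\alpha(t,b)$.
\end{theorem}

\begin{proof}
Let $O$ be an optimal committee, $I=O\cap W$ and $D=O\setminus W$. Put $F=\PAV(W)-\PAV(I)$ and $G=\PAV(O)-\PAV(I)$. Remove the $|D|$ members of $W\setminus I$ from $W$ one at a time. By (F1), each removal costs at least $\delta_k\ge q$, so $F\ge|D|\,q$. Adding a candidate $c$ to any set gains at most $|N(c)|$, so (F3) gives $G\le b\sum_{c\in D}\delta(c)$. By Theorem~\ref{thm:compare},
\[
G-F\le(t-1)\Bigl(|D|\,q-\sum_{c\in D}\delta(c)\Bigr)\le(t-1)\Bigl(F-\frac Gb\Bigr).
\]
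This rearranges to $F\ge\alpha(t,b)\,G$. As $\alpha(t,b)\le1$, adding $\PAV(I)$ gives $\PAV(W)\ge\alpha(t,b)\OPT_k$.

If $t=1$ or $b=1$, then $\alpha(t,b)=1$ and we are done. Otherwise take $k$ disjoint copies of the profile from the proof of Theorem~\ref{thm:ejrtight}, each with $|Y|=1$. Every claw lies within one copy, so the claw number is at most $t$. Within each copy $c$ is deleted first. As long as a copy has a candidate outside its set $Y$, one such candidate has loss below $Q$. Hence $W$ is the union of the sets $Y$, and $\PAV(W)=kQ$. The $k$ copies of $c$ have score $k\,tbM$, and $Q/(tbM)\to\alpha(t,b)$ as $M\to\infty$.
\end{proof}

\begin{corollary}\label{cor:score}
On every rich domain $\mathcal D$, the approximation ratio of RevSeqPAV is exactly $1/\sigma(\mathcal D)$. It is $\frac12$ on CI and LC, and $0$ in the plane. On VI and on the line it lies between $\frac12$ and $\frac34$.
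\end{corollary}

\begin{proof}
The guarantees follow from Theorem~\ref{thm:score} and Proposition~\ref{prop:domains}. For $k=1$ the examples in Theorem~\ref{thm:score} are star elections. Lemma~\ref{lem:star}, with $b\to\infty$, gives the upper bounds for rich domains and the plane. The LC domain contains the rich domain CI. For $t=b=2$ the example lies on the line, with $X_1,T,X_2$ at $-2,0,2$, their supporters at $\pm1$ and $\pm3$, and radius $1$. It gives the bound $\alpha(2,2)=\frac34$.
\end{proof}

We conclude by determining the rich domains on which Thiele's three methods agree. For laminar ballots, optimality of the greedy methods also follows from the theory of laminar concave functions \cite{murota}.

\begin{theorem}\label{thm:agree}
In every election without a $2$-claw, both SeqPAV and RevSeqPAV return PAV-optimal committees. For a rich domain $\mathcal D$, the following are equivalent:
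\begin{itemize}
\item[(a)] $\sigma(\mathcal D)=1$;
\item[(b)] RevSeqPAV is optimal on all elections of $\mathcal D$;
\item[(c)] SeqPAV is optimal on all elections of $\mathcal D$;
\item[(d)] the two rules reach the same score on all elections of $\mathcal D$;
\item[(e)] the approximation ratio of RevSeqPAV on $\mathcal D$ exceeds $\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\sigma(E)=1$. For RevSeqPAV, apply Theorem~\ref{thm:score} with $t=1$. For SeqPAV, we show by induction that its current set $S$ is contained in an optimal committee $O$. Suppose that it next adds $x\notin O$, and let $X=O\setminus S$, which is nonempty. The candidate $x$ dominates no member of $X$, since exchanging the two would improve $O$. By Lemma~\ref{lem:cover}, there is $y\in X$ that is approved by every supporter of $x$ who approves a member of $X$.

Replace $y$ by $x$ in $O$. A voter in $N(x)\setminus N(y)$ approves no member of $X$, so she gains exactly $1/(\sat_i(S)+1)$. A voter in $N(y)\setminus N(x)$ loses $1/\sat_i(O)\le1/(\sat_i(S)+1)$. The change in score is thus at least $\PAV(S\cup\{x\})-\PAV(S\cup\{y\})$, which is nonnegative by the choice of $x$. This completes the induction.

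Hence (a) implies (b)--(e). If $\sigma(\mathcal D)\ge2$, then $\mathcal D$ contains the profile of Example~\ref{ex}, which is a star election with two arms and $Y=\emptyset$. So (b), (c) and (d) fail. Statement (e) fails by Corollary~\ref{cor:score}.
\end{proof}

The PAV score is monotone and submodular, so SeqPAV always reaches at least a $1-1/e$ fraction of the optimum \cite{nwf}. Consequently there is no rich domain on which RevSeqPAV has a better approximation ratio than SeqPAV. Either both rules are exact, or the ratio of RevSeqPAV is at most $\frac12$.

\section{Conclusions}

The negative results of \cite{source} extend to every rich domain with arbitrarily large claws, and to the Euclidean plane. On the other rich domains, RevSeqPAV loses exactly a factor of $\sigma$ in EJR and in the PAV score, and its proportionality degree is within one of $\ell/\sigma$. On the interval domains it has about half the proportionality degree of PAV, and this guarantee holds however many candidates are deleted.

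Our guarantees hold on all domains, but without richness they need not be tight. In particular, we have not determined the approximation ratio on voter interval elections, which lies between $\frac12$ and $\frac34$. It also remains open to characterize positive proportionality degree among domains that do not admit arbitrary single-candidate ballots. Finally, inequality \eqref{eq:key} involves only the sizes of the substitutes that occur in a run. These can be computed in polynomial time, and measuring them on real elections may help to explain how the rule behaves in practice.

\end{document}
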